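\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\dist}{dist}

\title{\bf Simultaneous Input and State Interval Observers for Classes of Lipschitz Nonlinear Systems:\\ Exact Rank Conditions and a Sharp Delay Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when the states and arbitrary unknown inputs of a nonlinear discrete-time system with bounded noise can be enclosed in bounded intervals. The feedthrough matrix $H$ may have any rank, and the output map may be nonlinear. Our conditions concern classes of globally Lipschitz plants defined by strict Jacobian bounds, such as open intervals for the partial derivatives. All plants in such a class admit these enclosures with delay $L$ if and only if a rank condition holds. If each plant admits them with some delay, even an infinite one, then the delay $n-p+\rk H+1$ suffices for all of them, where $n$ and $p$ are the numbers of states and unknown inputs. This is Willsky's bound for linear systems, and it is sharp when $\rk H<p$. Some delay suffices exactly when the invariant zeros of the frozen linear systems are bounded on compact sets of admissible Jacobians. We construct an observer with the least delay possible for the class. We also give a sufficient condition for its stability, which is necessary for the class when the process noise interval has nonempty interior and the known-input matrix is arbitrary.
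\end{abstract}

\section{Introduction}
\emph{Motivation.} Faults and injected attack signals obey no known model or bound, yet a safety monitor needs guaranteed bounds on them and on the state. If the feedthrough matrix is rank-deficient, part of the unknown input reaches the sensors only through the dynamics, and the monitor has to wait. It is then important to know whether waiting helps, and how long the wait must be.

\emph{Literature review.} For linear time-invariant systems, Sain and Massey \cite{sain} characterized input recovery with a given delay by a rank condition. Willsky \cite{willsky} showed that the delay $n-p+\rk H+1$ suffices whenever some delay does. Stable estimation is governed by the invariant zeros \cite{hautus,sh07}. Delayed inversion has also been studied for switched linear systems with a known switching sequence \cite{sh06} and for linear systems with sparse inputs \cite{poe}. In these settings, rank conditions are imposed along all admissible sequences.

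For Lipschitz nonlinear systems, Khajenejad and Yong \cite{full} designed input and state interval observers under full-rank feedthrough. In \cite{source}, the starting point of this paper, they proposed an observer for rank-deficient feedthrough, stated rank conditions for the existence of correct framers, and left necessary conditions for stability open. That observer has delay zero in our terminology, so it can be correct only if $H$ has full column rank (Remark~\ref{rem:source}). The later design in \cite{resilient} uses one more measurement and synthesizes stabilizing gains. It assumes a one-step rank condition and, for nonlinear outputs, a bounded state space. The distributed design in \cite{distributed} assumes linear outputs and a one-step rank condition.

For an individual nonlinear system, the existence of unknown-input state estimators is related to a strong nonlinear detectability property in \cite{guo}, where moving horizon estimators are also designed. That property is a condition on pairs of trajectories. Here we seek rank conditions on the model data and a bound on the delay.

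\emph{Contributions.} Like the rank conditions of \cite{source}, ours apply to a whole class of plants. We consider classes of globally Lipschitz plants given by strict bounds (Assumption~\ref{as:class}). For these, Theorem~\ref{thm:exist} gives a necessary and sufficient rank condition for each delay, extends Willsky's bound, and reduces existence with unspecified delay to a condition on frozen linear systems. Necessity holds against estimators of any form. To our knowledge, the delay bound and the frozen-system criterion are new for nonlinear systems.

We also determine which linear combinations of states and inputs can be bounded throughout the class (Proposition~\ref{prop:partial}). When no delay suffices and the noise intervals have nonempty interior, we show that failure is generic for Lipschitz constants near the class bound (Proposition~\ref{prop:generic}). For rational interval bounds, existence is decidable and coNP-complete (Proposition~\ref{prop:conp}). Finally, Theorem~\ref{thm:stable} characterizes stability for the class, with an arbitrary known-input matrix and nondegenerate process noise, and shows that stability costs no additional delay.

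\section{Preliminaries}
\emph{Notation.} We write $\mathbb N=\{0,1,\dots\}$. The maximum norm of a vector, or of a finite list of vectors, is $\|\cdot\|$. Vector inequalities are element-wise, and an interval is a set $\{x:\underline x\le x\le\overline x\}$ with finite endpoints.

Fix $M\in\mathbb R^{(n+l)\times n}$ and, for $i=1,\dots,q$, a matrix $E_i$ with $n+l$ rows and a matrix $F_i\ne0$ with $n$ columns. The domain of each $E_i$ and the codomain of each $F_i$ carry arbitrary fixed norms. These norms and the induced operator norms are written $|\cdot|$.

\begin{defn}[Admissible Maps and Jacobians]\label{def:adm}
For $0\le\theta<1$, a map $h:\mathbb R^n\to\mathbb R^{n+l}$ is \emph{$\theta$-admissible} if
\begin{equation}\label{eq:h}
h(x)=h_0+Mx+\sum_{i=1}^qE_i\varphi_i(F_ix),\qquad |\varphi_i(s)-\varphi_i(s')|\le\theta|s-s'|\quad\forall s,s',
\end{equation}
for some vector $h_0$ and maps $\varphi_i$. We set
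\[
\mathcal J_\theta\triangleq\Big\{(A,C):\begin{bmatrix}A\\C\end{bmatrix}=M+\sum_iE_i\Delta_iF_i,\ |\Delta_i|\le\theta\Big\},\qquad \mathcal J\triangleq\bigcup_{\theta<1}\mathcal J_\theta ,
\]
where $A\in\mathbb R^{n\times n}$ and $C\in\mathbb R^{l\times n}$.
\end{defn}

Every compact subset of $\mathcal J$ lies in some $\mathcal J_\theta$, because a linear map is open onto its image. Every globally Lipschitz map is admissible for suitable data. Scalar $\varphi_i$ give slope-restricted Lur'e models, and $q=0$ gives affine ones.

An \emph{interval class} is obtained as follows. Suppose that each Jacobian entry is either a known constant or, as in \cite{source}, confined to an open interval, which we take to be bounded. Let $M$ contain the midpoints. For each uncertain row, let $E_i$ be the corresponding unit vector, and let $F_i$ be the diagonal matrix of the radii in that row, with the $\ell_1$ norm on its codomain. Then $\mathcal J$ is the given box of Jacobians.

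We will use two elementary facts.

\begin{prop}[Secant Matrices]\label{prop:secant}
We have $e=\Delta s$ for some $|\Delta|\le\theta$ if and only if $|e|\le\theta|s|$.
\end{prop}
\begin{proof}
Necessity and the case $s=0$ are clear. Otherwise, take a functional $\psi$ of norm one with $\psi(s)=|s|$, and set $\Delta=e\psi/|s|$.
\end{proof}
For interval classes this is the criterion of Oettli and Prager \cite{op}.

The \emph{tent} with center $s$, radius $\rho>0$ and peak $e$ is the map $s'\mapsto e\max(0,1-|s'-s|/\rho)$. Its \emph{base} is the closed ball of radius $\rho$ about $s$, and its \emph{slope} is $|e|/\rho$.

\begin{prop}[Sums of Tents]\label{prop:tents}
A sum of tents with slopes at most $\theta$ and with disjoint, locally finite bases is $\theta$-Lipschitz.
\end{prop}
\begin{proof}
Near each point, the sum is zero or a single tent. It is therefore locally $\theta$-Lipschitz, and hence $\theta$-Lipschitz along every segment.
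\end{proof}

\section{Problem Formulation}
\noindent\textbf{\emph{System Assumptions.}} The plant is
\begin{equation}\label{eq:sys}
\begin{aligned}
x_{k+1}&=f(x_k)+Bu_k+Gd_k+w_k,\\
y_k&=g(x_k)+Du_k+Hd_k+v_k,
\end{aligned}
\end{equation}
with state $x_k\in\mathbb R^n$, known input $u_k$, unknown input $d_k\in\mathbb R^p$ and measurement $y_k\in\mathbb R^l$. The vectors $x_0$, $w_k$ and $v_k$ lie in fixed known intervals $[\underline x_0,\overline x_0]$, $[\underline w,\overline w]$ and $[\underline v,\overline v]$. As in \cite{source}, $\Gamma\triangleq[G^\top\ H^\top]^\top$ has full column rank. We set
\[
\nu\triangleq n-p+\rk H+1 .
\]

\begin{assumption}\label{as:class}
The map $h=[f^\top\ g^\top]^\top$ is $\theta$-admissible for some $\theta<1$.
\end{assumption}

The \emph{class} $\mathcal C$ consists of all plants \eqref{eq:sys} that satisfy Assumption~\ref{as:class} with the given $M,E_i,F_i,G,H$. Thus $h_0$, $\varphi_i$, $\theta$, $B$, $D$ and the dimension of $u_k$ vary over the class. An observer is designed for one plant and knows all of its data.

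\medskip
\noindent\textbf{\emph{Unknown Input Signal Assumptions.}} Every sequence $\{d_k\}$ in $\mathbb R^p$ is allowed.

\begin{defn}[Correct Framers, Delay and Stability]
A (finite and correct) \emph{framer with delay} $L\in\mathbb N\cup\{\infty\}$ is any rule that, for each $k\in\mathbb N$, maps the record $(u_t,y_t)_{t\le k+L}$ to intervals containing $d_k$ and $x_{k+1}$ for every trajectory with that record. It is \emph{stable} if the interval widths are bounded in $k$ along every trajectory.
\end{defn}

\begin{problem}
Determine the delays with which every plant in $\mathcal C$ has a framer, or a stable framer, and construct such framers.
\end{problem}

\section{Delayed Input and State Interval Observers}
\subsection{Interval Observer Design}\label{sec:design}
We first introduce a linear description of the difference between two trajectories.

\begin{defn}[Paths]
A \emph{path} $\zeta$ of horizon $N\le\infty$ consists of vectors $\xi_t\in\mathbb R^n$ for $0\le t\le N+1$, and vectors $\delta_t\in\mathbb R^p$ and $e_{t,i}$ for $0\le t\le N$. Its \emph{defect} is
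\[
\eta(\zeta)\triangleq\sup_{t\le N}\Big\|\begin{bmatrix}\xi_{t+1}\\0\end{bmatrix}-M\xi_t-\Gamma\delta_t-\sum_iE_ie_{t,i}\Big\| .
\]
At an index $(t,i)$ with $t\le N$, the path is \emph{$\theta$-bounded} if $|e_{t,i}|\le\theta|F_i\xi_t|$. It is \emph{strict} there if $|e_{t,i}|<|F_i\xi_t|$ or $(F_i\xi_t,e_{t,i})=0$. If no index is named, all indices are meant. A path is
\begin{itemize}
\item \emph{balanced} if $\xi_0=0$ and $\eta(\zeta)=0$;
\item \emph{silent} if it is balanced and strict;
\item \emph{weakly silent} if it is balanced and, for each $i$, strict at the first $t$ (if any) with $(F_i\xi_t,e_{t,i})\ne0$.
\end{itemize}
For finite $N$, let $\mathcal K_N$ be the set of silent paths and $\mathcal V_N$ its linear span. An index $(t,i)$ is \emph{masked} at horizon $N$ if $F_i\xi_t\ne0$ for some path in $\mathcal K_N$.
\end{defn}

Two trajectories with the same record differ by a $\theta$-bounded path, in which $e_{t,i}$ is the difference of the values of $\varphi_i$. The defect is the norm of the difference of the noise signals.

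Given $(A_t,C_t)\in\mathcal J$ for $1\le t\le L$, let $\mathcal M_L$ be the block lower triangular matrix with blocks
\[
[\mathcal M_L]_{t,t}=H,\qquad[\mathcal M_L]_{t,j}=C_tA_{t-1}\cdots A_{j+1}G\quad(j<t),\qquad 0\le j,t\le L .
\]
Let $\mathcal M_L'$ be $\mathcal M_L$ without its first $p$ columns. Our rank condition is that of \cite{sain}, imposed along all sequences:
\begin{equation}
\rk\mathcal M_L=p+\rk\mathcal M'_L\quad\text{for all }(A_1,C_1),\dots,(A_L,C_L)\in\mathcal J.\tag{$\mathrm R_L$}
\end{equation}
It says that $\delta_0=0$ for every $(\delta_0,\dots,\delta_L)\in\ker\mathcal M_L$. By Proposition~\ref{prop:secant}, it holds if and only if $\delta_0=0$ on $\mathcal K_L$. On a silent path, $\xi_t=0$ forces $e_{t,i}=0$. Hence, by induction on $t$, $(\mathrm R_L)$ implies for every $T\ge1$ that
\begin{equation}\label{eq:zero}
\delta_t=0,\quad e_{t,i}=0,\quad\xi_{t+1}=0\qquad(0\le t<T)\quad\text{on }\mathcal V_{T+L-1}.
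\end{equation}

The next lemma shows that the Lipschitz bounds are needed only at unmasked indices.

\begin{lem}[Error Bound]\label{lem:error}
For $N<\infty$ and $\theta<1$, there is $\gamma_N\ge1$ such that every path of horizon $N$ that is $\theta$-bounded at the unmasked indices satisfies
\[
\dist(\zeta,\mathcal V_N)\le\gamma_N\max(\|\xi_0\|,\eta(\zeta)).
\]
\end{lem}
\begin{proof}
Let $\zeta^*$ be silent, and let $\zeta$ be balanced and strict wherever $F_i\xi^*_t=0$. Then $\zeta+a\zeta^*$ is silent for large $a$. Indeed, where $F_i\xi^*_t=0$ we have $e^*_{t,i}=0$, so the pair $(F_i\xi_t,e_{t,i})$ is unchanged. At the other indices, the strict inequality for $\zeta^*$ persists for $\zeta^*+\zeta/a$.

Applying this repeatedly to silent paths gives one $\zeta^*\in\mathcal K_N$ with $F_i\xi^*_t\ne0$ at every masked index. Applying it once more shows that every balanced path that is strict at the unmasked indices lies in $\mathcal V_N$.

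Let $\mathcal Z$ be the closed cone of paths in the statement, and let $\Psi(\zeta)=\max(\|\xi_0\|,\eta(\zeta))$. Elements of $\mathcal V_N$ are balanced and have $(F_i\xi_t,e_{t,i})=0$ at unmasked indices. So $\mathcal Z$ and $\Psi$ are invariant under translation by $\mathcal V_N$. By the previous paragraph, all zeros of $\Psi$ in $\mathcal Z$ lie in $\mathcal V_N$. Compactness and homogeneity give $\|\zeta\|\le\gamma_N\Psi(\zeta)$ on $\mathcal Z\cap\mathcal V_N^\perp$. Orthogonal projection onto $\mathcal V_N^\perp$ proves the claim.
\end{proof}

The constant $\gamma_N$ depends only on $N$, $\theta$ and the class. By \eqref{eq:zero}, under $(\mathrm R_L)$ every $\theta$-bounded path of horizon $L$ satisfies
\begin{equation}\label{eq:onestep}
\max(\|\xi_1\|,\|\delta_0\|)\le\gamma_L\max(\|\xi_0\|,\eta(\zeta)).
\end{equation}

Now assume $(\mathrm R_L)$. Choose $T\ge1$ and $\varepsilon\in(0,1]$, and put $N=T+L-1$. Choose $\kappa>0$ such that
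\begin{equation}\label{eq:kappa}
\max(\|\xi_T\|,\|\delta_{T-1}\|)\le\kappa\max(\varepsilon\|\xi_0\|,\eta(\zeta))
\end{equation}
for all paths as in Lemma~\ref{lem:error}. By \eqref{eq:zero}, $\kappa=\gamma_N/\varepsilon$ is always valid.

Let $\sigma$ be the center of the interval containing $(w_k,v_k)$, and $\bar\eta$ its largest half-width. The observer stores centers $\hat x_k$ and radii $r_k$. It starts from any $\hat x_0$ and $r_0>0$ such that $\|x_0-\hat x_0\|\le r_0$ on the initial interval.

A \emph{candidate} $Z$ consists of states $\chi_0,\dots,\chi_{N+1}$, inputs $\omega_0,\dots,\omega_N$, and a free vector $\pi_{t,i}$ for each masked index. It is \emph{completed} by setting $\pi_{t,i}=\varphi_i(F_i\chi_t)$ at the unmasked indices. Its \emph{residual} $\Phi_k(Z)$ is the list formed by $\varepsilon(\chi_0-\hat x_k)$ and
\[
\begin{bmatrix}\chi_{t+1}\\y_{k+t}\end{bmatrix}-h_0-M\chi_t-\Gamma\omega_t-\sum_iE_i\pi_{t,i}-\begin{bmatrix}B\\D\end{bmatrix}u_{k+t}-\sigma,\qquad0\le t\le N.
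\]
The map $\Phi_k$ has a Lipschitz constant $\Lambda>0$ that is independent of $k$ and of the record. Fix a finite set $\mathcal P$ of candidates that comes within $1/(4\Lambda)$ of every candidate of norm at most $2\gamma_N/\varepsilon$. Put $\beta_k\triangleq\max(\varepsilon r_k,\bar\eta)>0$. The observer is a moving horizon scheme with two steps, the first of which is a pattern search (cf.\ \cite{torczon}).

\medskip
\noindent\textbf{\emph{Residual Reduction}}: Start from $Z=0$. While $\rho\triangleq\|\Phi_k(Z)\|>2\beta_k$, replace $Z$ by a point of $Z+\rho\mathcal P$ with the smallest residual norm.

\smallskip
\noindent\textbf{\emph{State and Unknown Input Estimation}}: Set
\begin{equation}\label{eq:obs}
\hat x_{k+T}=\chi_T,\qquad\hat d_{k+T-1}=\omega_{T-1},\qquad r_{k+T}=3\kappa\beta_k,
\end{equation}
and return the intervals of half-width $r_{k+T}$ about these two centers.

\medskip
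If $T>1$, the values $\hat x_k,\hat d_{k-1},r_k$ for $0<k<T$ come from the same scheme with $T=\varepsilon=1$ and $\kappa=\gamma_L$.

\subsection{Correctness and Existence of Framers}
\begin{lem}[Correctness]\label{lem:correct}
Under Assumption~\ref{as:class} and $(\mathrm R_L)$, the observer is a framer with delay $L$, and its widths do not depend on the record. Each search stops after at most $\lceil\log_{4/3}\max(1,\|\Phi_k(0)\|/(2\beta_k))\rceil$ iterations.
\end{lem}
\begin{proof}
Assume inductively that $\|x_k-\hat x_k\|\le r_k$. The true trajectory gives a candidate $Z^\circ$ with $\|\Phi_k(Z^\circ)\|\le\beta_k$. Let $\zeta$ be the completion of $Z^\circ$ minus that of the current $Z$. This path is $\theta$-bounded at the unmasked indices, and
\begin{equation}\label{eq:diff}
\max(\varepsilon\|\xi_0\|,\eta(\zeta))=\|\Phi_k(Z^\circ)-\Phi_k(Z)\|\le\beta_k+\rho .
\end{equation}
If $\rho>2\beta_k$, Lemma~\ref{lem:error} gives $\zeta'\in\mathcal V_N$ with $\|\zeta-\zeta'\|\le2\rho\gamma_N/\varepsilon$. The path $\zeta'$ is balanced and has $(F_i\xi'_t,e'_{t,i})=0$ at unmasked indices. Subtracting it from $Z^\circ$ therefore gives a candidate with the same residual as $Z^\circ$, at distance at most $2\rho\gamma_N/\varepsilon$ from $Z$. So some point of $Z+\rho\mathcal P$ has residual norm at most $\beta_k+\rho/4<3\rho/4$. This proves the iteration bound.

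On exit, the right side of \eqref{eq:diff} is at most $3\beta_k$. By \eqref{eq:kappa}, the returned intervals contain $x_{k+T}$ and $d_{k+T-1}$. They use the record up to time $(k+T-1)+L$, and the recursion for $r_k$ does not involve the record.
\end{proof}

For the converse we use convolutions $(b*\zeta)_t=\sum_{j=0}^tb_j\zeta_{t-j}$ with scalar sequences $b$, applied to each component of a path. Since $\xi_0=0$, a convolution of a balanced path is balanced. Convolution need not preserve silence. If $b_0=1$, however, it preserves the first nonzero value of any fixed linear function of $(\xi_t,\delta_t,e_t)$, and hence it preserves weak silence. The next lemma uses this to pass from a finite to an infinite horizon. The one after it restores silence.

\begin{lem}[Extension]\label{lem:extend}
Let $\zeta\in\mathcal K_{k+\nu}$ with $k\in\mathbb N$. There is a weakly silent path of infinite horizon, with finitely many nonzero entries, that agrees at times $t\le k$ with $b*\zeta$ for some $b$ with $b_0=1$.
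\end{lem}
\begin{proof}
Since $G$ is injective on $\ker H$, the space $\mathbb R^n/G\ker H$ has dimension $\nu-1$. Let $Q_t$ be the span of the images of $\xi_0,\dots,\xi_t$ in it. The $\nu$ inclusions $Q_{k+1}\subseteq\dots\subseteq Q_{k+\nu+1}$ cannot all be proper. Hence, for some $m$ with $k+1\le m\le k+\nu$, there are $b$ with $b_0=1$ and $\delta^\circ\in\ker H$ such that $(b*\xi)_{m+1}=G\delta^\circ$.

Restrict $b*\zeta$ to horizon $m$. Subtract $\delta^\circ$ from its input at time $m$, and set its state at time $m+1$ to zero. The path remains balanced because $H\delta^\circ=0$, and no pair $(F_i\xi_t,e_{t,i})$ with $t\le m$ is affected. Extend it by zeros.
\end{proof}

\begin{lem}[Separation and Realization]\label{lem:real}
Let $\zeta$ be a weakly silent path of horizon $N\le\infty$ with finitely many nonzero entries. Let $k\le N$ be finite, and let $\ell$ be a linear functional with $\ell(\xi_t,\delta_t)\ne0$ for some $t\le k$. Then there are $0<\theta_0<\alpha<1$ and balanced $\theta_0$-bounded paths $\zeta^\mu$, $\mu\in\mathbb N$, of horizon $N$ such that:
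\begin{enumerate}[(a)]
\item for each $i$, the closed balls of radius $\alpha|s|$ about the nonzero points $s=F_i\xi^\mu_t$, indexed by $(\mu,t)$ with $t\le N$, are disjoint and locally finite;
\item $|\ell(\xi^\mu_k,\delta^\mu_k)|\to\infty$ as $\mu\to\infty$.
\end{enumerate}
Moreover, for any $B,D$, some $C^\infty$ plant in $\mathcal C$ has a constant record $(u_t,y_t)_{t\le N}$ that is compatible with unbounded values of $\ell(x_k,d_k)$.
\end{lem}
\begin{proof}
For each $i$, let $(s_i,e_i)$ be the first nonzero pair $(F_i\xi_t,e_{t,i})$, occurring at time $t_i$. An index $i$ with no such pair has only zero pairs in every convolution, and can be ignored. Choose $0<\theta_0<\alpha<1$ with $|e_i|<\theta_0|s_i|$ for all remaining $i$.

For $\tau>1$, put
\[
a^\mu_j=\tau^{2^\mu(2j+1)},\qquad\zeta^\mu=a^\mu*\zeta .
\]
The exponents are distinct positive integers and increase with $j$. The pairs of $\zeta^\mu$ vanish for $t<t_i$, and for $t\ge t_i$,
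\[
(F_i\xi^\mu_t,e^\mu_{t,i})=a^\mu_{t-t_i}\big((s_i,e_i)+O(1/\tau)\big).
\]
The error term is uniform in $\mu$ and $t$, because $\zeta$ has finitely many nonzero entries. So, for large $\tau$, all $\zeta^\mu$ are $\theta_0$-bounded. Also, for fixed $i$, the nonzero numbers $|F_i\xi^\mu_t|/|s_i|$ are within a factor of two of distinct positive powers of $\tau$. This gives (a) once $\tau>4(1+\alpha)/(1-\alpha)$. Likewise, if $t_0$ is the first time with $\ell(\xi_t,\delta_t)\ne0$, then
\[
\ell(\xi^\mu_k,\delta^\mu_k)=a^\mu_{k-t_0}\big(\ell(\xi_{t_0},\delta_{t_0})+O(1/\tau)\big),
\]
which gives (b) for large fixed $\tau$.

Let $\varphi_i$ be the sum of the tents with the bases in (a) and peaks $e^\mu_{t,i}$. By Proposition~\ref{prop:tents}, it is $(\theta_0/\alpha)$-Lipschitz, and
\begin{equation}\label{eq:interp}
\varphi_i(0)=0,\qquad\varphi_i(F_i\xi^\mu_t)=e^\mu_{t,i}\quad\text{for all }\mu\text{ and }t\le N.
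\end{equation}
To make it smooth, multiply the scalar factor of each tent by a fixed number in $(1,\alpha/\theta_0)$ and cap the result at one. The Lipschitz constant stays below one, and $\varphi_i$ becomes constant on balls of a common radius about all points in \eqref{eq:interp}. Mollifying at a smaller scale preserves \eqref{eq:interp} and the Lipschitz bound.

Pick $x^*,w^*,v^*$ in the initial and noise intervals. Take
\[
h(x)=h_0+Mx+\sum_iE_i\varphi_i(F_ix-F_ix^*),
\]
with $h_0$ chosen so that $f(x^*)+w^*=x^*$. This plant lies in $\mathcal C$. By \eqref{eq:interp}, for every $\mu$ the signals $x_t=x^*+\xi^\mu_t$, $d_t=\delta^\mu_t$, $u_t=0$, $w_t=w^*$ and $v_t=v^*$ form a trajectory with $y_t=g(x^*)+v^*$ for $t\le N$. Now use (b).
\end{proof}

\begin{thm}[Existence of Correct Framers]\label{thm:exist}
Let $\mathcal C$ be the class defined by Assumption~\ref{as:class}. For each $L\in\mathbb N$, every plant in $\mathcal C$ has a framer with delay $L$ if and only if $(\mathrm R_L)$ holds. Moreover, the following are equivalent:
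\begin{enumerate}[(i)]
\item Every plant in $\mathcal C$ has a framer with some delay, possibly infinite or dependent on the plant.
\item Condition $(\mathrm R_\nu)$ holds, where $\nu=n-p+\rk H+1$.
\item For each $\theta<1$, there is $z_\theta<\infty$ such that
\[
\rk\begin{bmatrix}A-zI&G\\C&H\end{bmatrix}=n+p\qquad\text{for all }(A,C)\in\mathcal J_\theta\text{ and }z\in\mathbb C\text{ with }|z|>z_\theta .
\]
\end{enumerate}
In (iii), it is equivalent to test only real $z>z_\theta$. If (i)--(iii) fail, then for any prescribed $B,D$, some $C^\infty$ plant in $\mathcal C$ has an infinite record that is compatible with unbounded values of $d_0$. For all feasible values of $n$, $p$ and $\rk H<p$, there is a class whose least delay equals $\nu$.
\end{thm}
\begin{proof}
Lemma~\ref{lem:correct} proves that $(\mathrm R_L)$ is sufficient, and hence that (ii) implies (i). If $(\mathrm R_L)$ fails, some $\zeta\in\mathcal K_L$ has $\delta_0\ne0$. Apply Lemma~\ref{lem:real} with $N=L$, $k=0$ and $\ell$ a suitable coordinate of the input. The resulting plant has no framer with delay $L$.

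\emph{(ii) implies (iii).} Let $(\xi,\delta)\ne0$ be a complex kernel vector at $z$ for some $(A,C)\in\mathcal J_\theta$. Then $\xi\ne0$, since $\Gamma$ is injective. For each complex $a$ of modulus one, the real parts of $az^t(\xi,\delta,(\Delta_iF_i\xi)_i)$ form a $\theta$-bounded path with zero defect. By \eqref{eq:onestep}, $\|\operatorname{Re}(az\xi)\|\le\gamma_\nu\|\xi\|$. Maximizing over $a$ gives $|z|\le\gamma_\nu$.

\emph{If (ii) fails, so do (i) and (iii).} Lemma~\ref{lem:extend} with $k=0$ gives a weakly silent path $\zeta$ of infinite horizon, with finitely many nonzero entries and $\delta_0\ne0$. Lemma~\ref{lem:real} with $N=\infty$ gives the asserted plant, so (i) fails.

Next, form the finite sums $\xi(z)=\sum_t\xi_tz^{-t}$, and similarly $\delta(z)$ and $e_i(z)$. Since $\zeta$ is balanced,
\[
\begin{bmatrix}z\xi(z)\\0\end{bmatrix}=M\xi(z)+\Gamma\delta(z)+\sum_iE_ie_i(z).
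\]
Let $t_i,s_i,e_i,\theta_0$ be as in the proof of Lemma~\ref{lem:real}. As $z\to+\infty$, we have $\delta(z)\to\delta_0\ne0$. For each $i$, either $(F_i\xi(z),e_i(z))$ is identically zero, or $z^{t_i}(F_i\xi(z),e_i(z))\to(s_i,e_i)$. Thus $|e_i(z)|\le\theta_0|F_i\xi(z)|$ for all large real $z$. By Proposition~\ref{prop:secant}, at each such $z$ the matrix in (iii) loses rank for some $(A,C)\in\mathcal J_{\theta_0}$. So (iii) fails, even in its real form.

\emph{Sharpness.} Take $q=0$ and measure $\rk H$ of the inputs directly. Feed the other $p-\rk H$ inputs into separate delay lines of lengths $\nu,1,\dots,1$, each measured at its end. This system has $n$ states, and its least delay is $\nu$.
\end{proof}

\begin{rem}[Relation to \cite{source}]\label{rem:source}
Condition $(\mathrm R_0)$ is $\rk H=p$. The observer in the arXiv version of \cite{source} computes its interval for $x_k$ from measurements up to $y_{k-1}$. If $0\ne\delta\in\ker H$, adding $a\delta$ to $d_{k-1}$ leaves these measurements unchanged and moves $x_k$ by $aG\delta$, which is unbounded in $a$. Hence the conclusion of \cite[Theorem 1]{source} cannot hold for rank-deficient $H$. Theorem~\ref{thm:exist} supplies the conditions and the delay needed in that case.
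\end{rem}

The delay bound also holds for each linear combination of states and inputs, whether or not $(\mathrm R_\nu)$ is satisfied.

\begin{prop}[Partial Estimates]\label{prop:partial}
Let $\ell$ be a linear functional and $k\in\mathbb N$. Call $\ell(x_k,d_k)$ \emph{bounded with delay $L$} if, for every plant in $\mathcal C$, every record up to time $k+L$ confines it to a bounded set. For finite $L$, this holds if and only if $\ell(\xi_k,\delta_k)=0$ on $\mathcal K_{k+L}$. If it holds for $L=\infty$, then it holds for $L=\nu$.
\end{prop}
\begin{proof}
For sufficiency, apply Lemma~\ref{lem:error} to the difference of two trajectories with the same record. Necessity is Lemma~\ref{lem:real}. If the property fails for $L=\nu$, take $\zeta\in\mathcal K_{k+\nu}$ with $\ell(\xi_k,\delta_k)\ne0$. Lemma~\ref{lem:extend} preserves the first nonzero value of $\ell(\xi_t,\delta_t)$, so Lemma~\ref{lem:real} applies with $N=\infty$.
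\end{proof}

We next show that plants without framers are not exceptional.

\begin{prop}[Generic Necessity]\label{prop:generic}
Suppose that $(\mathrm R_\nu)$ fails, $\underline w<\overline w$ and $\underline v<\overline v$. Fix $h_0,B,D$. Let $X_\theta$ be the space of $\theta$-Lipschitz tuples $\varphi=(\varphi_i)$, which is completely metrizable under locally uniform convergence. For all $\theta<1$ close enough to one, the plants with no framer of finite delay form a residual subset of $X_\theta$.
\end{prop}
\begin{proof}
By Lemmas~\ref{lem:extend} and~\ref{lem:real}, there is a balanced $\theta_0$-bounded infinite path $\zeta$ with $\delta_0\ne0$ and property (a). Let $\theta_0/\alpha<\theta<1$. Fix an admissible initial state, and let $x^\circ$ be the trajectory with $u=0$, $d=0$ and noise $\sigma$. Let $U_{L,j}$ be the set of $\varphi$ for which the record of $x^\circ$ up to time $L$ is also produced by a trajectory with $\|d_0\|>j$ and with noise in the interior of its intervals. It suffices to show that each $U_{L,j}$ is open and dense.

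For openness, keep the states and inputs of the second trajectory fixed. The noise needed to reproduce the record of $x^\circ$ then depends continuously on $\varphi$.

For density, we may assume that $\varphi$ has compact support. Indeed, multiply $\varphi_i(s)$ by $\psi(|s|)$, where $0\le\psi\le1$ has compact support, equals one on a long initial interval, and satisfies $|\psi'(r)|\le\epsilon/(1+r)$. This raises the Lipschitz constant by $O(\epsilon)$, which a slight rescaling removes.

Now, for each $t\le L$ with $F_i\xi_t\ne0$, add to $\varphi_i$ the tent with center $F_i(x^\circ_t+a\xi_t)$, radius $\alpha a|F_i\xi_t|$ and peak $\varphi_i(F_ix^\circ_t)+ae_{t,i}$. For large $a$, the slopes are below $\theta$. By (a), the bases are then disjoint and avoid any given compact set, in particular the support of $\varphi_i$ and the points $F_ix^\circ_t$, $t\le L$. So the new tuple lies in $X_\theta$ and tends to $\varphi$ as $a\to\infty$. Up to time $L$, it leaves $x^\circ$ and its record unchanged, and $x^\circ+a\xi$ is a trajectory with input $a\delta$, noise $\sigma$ and the same record. The new tuple therefore lies in $U_{L,j}$ for large $a$.
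\end{proof}

The delay bound makes existence decidable. The hardness argument below adapts the max-cut reduction of Poljak and Rohn \cite{pr} to open intervals.

\begin{prop}[Complexity]\label{prop:conp}
For interval classes with rational data, deciding (i) of Theorem~\ref{thm:exist} is coNP-complete.
\end{prop}
\begin{proof}
To certify that $(\mathrm R_\nu)$ fails, give the signs, in $\{-1,0,1\}$, of the entries of $\delta_0\ne0$ and of all $\xi_t$ along a silent path. With these signs fixed, silence is a system of linear equations and strict linear inequalities. It has polynomial size because $\nu\le n+1$, so linear programming checks it in polynomial time.

For hardness, take a graph on $n$ vertices with maximum cut $c^*$, and an integer $j\ge1$. Let $Q$ be the identity plus its Laplacian. Since $Q$ is positive definite,
\[
\max_{\|s\|\le1}\|Qs\|_1=\max_{s\in\{\pm1\}^n}s^\top Qs=n+4c^*.
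\]
Take $l=p=n$, $G=I$, $H=0$ and $A=0$. Let each entry of $C$ range over the open interval of radius $\rho=1/(n+4j-1)$ about the entry of $Q^{-1}$. Then $\nu=1$, and $(\mathrm R_1)$ fails exactly when some such $C$ is singular. By Proposition~\ref{prop:secant}, this means that $\|Q^{-1}x\|<\rho\|x\|_1$ for some $x$. That is equivalent to $n+4c^*>1/\rho$, i.e., to $c^*\ge j$.
\end{proof}

\begin{rem}[Individual Plants]
For a single Lipschitz plant, no delay bound in terms of the dimensions exists. Take $x_{k+1}=(d_k,x_{k,1},x_{k,2})$ and $y_k=\dist(x_k,U)$, with $x_0=0$ and no noise. Here $U$ is the union of the rays through $s_0=(1,0,0)$ and $s_j=(j+1,j,j-1)$, $1\le j\le N$. For every $a>0$, the input $d_t=a(t+1)$ gives $y_0=\dots=y_{N+1}=0$, so delay $N+1$ is too short.

Delay $N+2$ suffices, by induction on $k$. Suppose that $x_k$ is bounded and $|d_k|\to\infty$ among trajectories with a fixed record. The outputs force $x_{k+1}/|d_k|\to s_0$, and then successively $x_{k+j+1}/|d_k|\to s_j$ for $j\le N$, because the last two coordinates identify the ray. At time $k+N+2$, these two coordinates tend to $(N+1,N)$, which matches no ray. This is a contradiction.
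\end{rem}

\subsection{Uniform Boundedness of Estimates (Observer Stability)}
For $q=0$, the following condition is strong detectability in the sense of \cite{hautus}:
\begin{itemize}
\item[(S)] For each $\theta<1$ and each sequence $(A_t,C_t)\in\mathcal J_\theta$, every solution of $\xi_{t+1}=A_t\xi_t+G\delta_t$, $0=C_t\xi_t+H\delta_t$, $t\in\mathbb N$, satisfies $\xi_t\to0$.
\end{itemize}
Equivalently, for each $\theta<1$, every $\theta$-bounded infinite path with zero defect has $\xi_t\to0$.

\begin{thm}[Observer Stability]\label{thm:stable}
Suppose that (S) holds. Then $(\mathrm R_\nu)$ holds. Moreover, for every $L$ satisfying $(\mathrm R_L)$ and every $\theta<1$, there are $T,\varepsilon,\kappa$ such that, for every $\theta$-admissible plant in $\mathcal C$, the observer of Section~\ref{sec:design} is a stable framer with delay $L$ and
\begin{equation}\label{eq:iss}
r_{k+T}\le\max(r_k/2,\,3\kappa\bar\eta).
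\end{equation}
Conversely, if (S) fails and $\underline w<\overline w$, then some plant in $\mathcal C$ with $B=I$ has no stable framer, even with infinite delay.
\end{thm}
\begin{proof}
A kernel vector in Theorem~\ref{thm:exist}(iii) with $|z|\ge1$ would give a complex solution $z^t(\xi,\delta)$ whose real or imaginary part violates (S). So (S) implies (iii), and hence $(\mathrm R_\nu)$. Fix $L$ and $\theta$ as in the statement.

\emph{Step 1: contraction.} We claim that there are $T_0\ge1$ and $\eta_0\in(0,1]$ such that every $\theta$-bounded path of horizon $T_0+L$ with $\|\xi_0\|\le1$ and $\eta(\zeta)\le\eta_0$ has $\|\xi_t\|\le1/2$ for some $1\le t\le T_0$. Otherwise, take a counterexample for $T_0=j$ and $\eta_0=1/j$, for each $j\ge1$. By \eqref{eq:onestep}, its entries $\xi_t$ and $\delta_{t-1}$ have norm at most $\gamma_L^t$ for $1\le t\le j$. The $e_{t,i}$ are then bounded as well. A diagonal subsequence converges to a $\theta$-bounded infinite path with zero defect and $\|\xi_t\|\ge1/2$ for all $t\ge1$. This contradicts (S).

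\emph{Step 2: decay.} Put $\lambda=2^{-1/T_0}$ and $c=\gamma_L^{T_0}\max(2,1/\eta_0)$. We show that every $\theta$-bounded path of horizon $k+L$ satisfies
\begin{equation}\label{eq:decay}
\|\xi_k\|\le c\max(\lambda^k\|\xi_0\|,\eta(\zeta)).
\end{equation}
Let $b_j=\max(2^{-j}\|\xi_0\|,\eta(\zeta)/\eta_0)$. If $b_0=0$, use \eqref{eq:onestep}. Otherwise, start from $t=j=0$. Whenever $\|\xi_t\|\le b_j$ and $t+T_0\le k$, Step 1 and homogeneity give a time in $(t,t+T_0]$ at which the norm is at most $b_{j+1}$. This process stops at some $t\in(k-T_0,k]$, with $j\ge t/T_0>k/T_0-1$. Then \eqref{eq:onestep} gives $\|\xi_k\|\le\gamma_L^{T_0}b_j$, which implies \eqref{eq:decay}.

\emph{Step 3: choice of parameters.} Let $T\ge L+1$, $N=T+L-1$ and $k_0=T-L-1$. By \eqref{eq:zero}, $\mathcal K_N$ consists of the paths of $\mathcal K_{2L}$ preceded by $k_0$ zeros. So the masked indices at horizon $N$ are those at horizon $2L$ shifted by $k_0$, and none of them has $t\le T$.

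Let $\zeta$ have horizon $N$ and be $\theta$-bounded at the unmasked indices. Then \eqref{eq:decay} applies to its restriction to horizon $k_0+L=T-1$. Lemma~\ref{lem:error} at horizon $2L$ applies to its part from time $k_0$ on. Since $\xi_{L+1}$ and $\delta_L$ vanish on $\mathcal V_{2L}$, we obtain
\[
\max(\|\xi_T\|,\|\delta_{T-1}\|)\le\gamma_{2L}\max(\|\xi_{k_0}\|,\eta(\zeta))\le c\gamma_{2L}\max(\lambda^{k_0}\|\xi_0\|,\eta(\zeta)).
\]
Thus \eqref{eq:kappa} holds with $\varepsilon=\lambda^{k_0}$ and $\kappa=c\gamma_{2L}$. This $\kappa$ does not depend on $T$, so we may choose $T$ with $3\kappa\varepsilon\le1/2$. Then \eqref{eq:obs} gives \eqref{eq:iss}, and Lemma~\ref{lem:correct} gives correctness.

\emph{Step 4: necessity.} Take a $\theta$-bounded infinite path with zero defect and $\xi_t\not\to0$. Multiply its entries at time $t$ by $\epsilon t$ if $\{\xi_t\}$ is bounded, and by $\epsilon\min(t,1)$ otherwise. The new path $\zeta$ is $\theta$-bounded, starts at zero, and has unbounded states. Its defect arises only in the state equation. For small $\epsilon>0$, this defect is smaller than every half-width of $[\underline w,\overline w]$.

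Choose $x^\circ_0$ in the initial interval. Choose $x^\circ_1,x^\circ_2,\dots$ as multiples of a vector outside all $\ker F_i$. Let them grow so fast that, for each $i$, the closed balls of radius $2|F_i\xi_t|$ about $F_ix^\circ_t$ are disjoint and locally finite. Let $\varphi_i$ be the sum, over $t$ with $F_i\xi_t\ne0$, of the tents with center $F_i(x^\circ_t+\xi_t)$, radius $|F_i\xi_t|$ and peak $e_{t,i}$. It is $\theta$-Lipschitz, with $\varphi_i(F_ix^\circ_t)=0$ and $\varphi_i(F_i(x^\circ_t+\xi_t))=e_{t,i}$.

Take $h_0=0$, $B=I$ and $D=0$. Choose $u$ so that $x^\circ$ is a trajectory with $d=0$ and noise $\sigma$. Then $x^\circ+\xi$ is a trajectory with $d=\delta$, admissible noise and the same infinite record. Any correct interval for $x_t$ contains both $x_t^\circ$ and $x_t^\circ+\xi_t$, so the widths are unbounded.
\end{proof}

\section{Illustrative Examples}
Bounded additive noise is understood in all three examples.

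\emph{An exact threshold with delay two.} Consider
\[
x_{k+1}=\begin{bmatrix}f_1(x_k)+d_{k,1}\\f_2(x_k)+d_{k,2}\\f_3(x_k)\end{bmatrix},\qquad y_k=\begin{bmatrix}g_1(x_{k,3})\\g_2(x_k)\end{bmatrix}.
\]
Take the interval class in which $g_1'\in(1,3)$ and each entry of $W=\partial(f_3,g_2)/\partial(x_1,x_2)$ differs by less than $\rho$ from that of $\left[\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right]$. The other derivatives of $f$ and $g_2$ lie in arbitrary bounded open intervals. Here $H=0$ and $\nu=2$. The first row of $CG$ is zero, so $(\mathrm R_1)$ fails, as does \cite[Assumption 2]{resilient}.

If $\rho\le1$, the sign pattern of $W$ makes it nonsingular. Zero output differences at times $t$ and $t+1$ give $\xi_{t,3}=\xi_{t+1,3}=0$, and then $\xi_t=0$. So $(\mathrm R_2)$ and (S) hold, and every plant has a stable observer with delay two on all of $\mathbb R^3$. If $\rho>1$, then $W=0$ is allowed, and the matrix in Theorem~\ref{thm:exist}(iii) loses rank at every $z$. Some plant then has no framer with any delay.

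\emph{Invertibility of each frozen system is not enough.} Let $x_{k+1}=(d_k,x_{k,1})$ and $y_k=x_{k,2}+\rho\varphi(x_{k,1})$, with $\rho>0$. Each frozen system has the nonzero transfer function $(\rho\Delta z+1)/z^2$, and is invertible with delay at most two. However, the zeros $-1/(\rho\Delta)$ are unbounded as $\Delta\to0$. By Theorem~\ref{thm:exist}, however small $\rho$ is, some smooth $\varphi$ with Lipschitz constant below one rules out all framers.

\emph{The example of \cite{source}.} Its nonlinear terms are bounded sines. Absorbing them into the noise leaves $q=0$ and
\[
A=\begin{bmatrix}0.6&-0.12\\-0.2&-0.14\end{bmatrix},\quad C=\begin{bmatrix}0.2&0.65\\0&0\end{bmatrix},\quad G=\begin{bmatrix}0&-0.1\\0.2&-0.2\end{bmatrix},\quad H=\begin{bmatrix}-0.1&0.3\\0.25&-0.75\end{bmatrix}.
\]
The equation $C\xi+H\delta=0$ forces $\delta\in\mathbb R(3,1)$ and $\xi\in\mathbb R(13,-4)$. The vector $G(3,1)^\top=(-0.1,0.4)^\top$ is not on the latter line, so $(\mathrm R_1)$ holds. Along the solutions in (S), the quantity $4\xi_{t,1}+\xi_{t,2}$ determines $\xi_t$ and is multiplied at each step by $31.08/48<1$. So (S) holds. This plant therefore has a stable observer with delay one, and by Remark~\ref{rem:source} it has no framer with delay zero.

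\section{Conclusion}
For classes of globally Lipschitz plants with strict Jacobian bounds, a rank condition determines exactly which delays permit bounded input and state intervals for all plants. The worst-case delay is the same as for linear systems, and some delay suffices exactly when the frozen invariant zeros are bounded on compact sets of admissible Jacobians. Under (S), stability requires no further delay.

The proposed intervals are not claimed to be tight, and the search set $\mathcal P$ grows exponentially with the dimension of the window. Tighter and cheaper designs, a finite test for (S), and classes with non-strict bounds are left for future work.

\end{document}
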